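# PREDICTION TARGETS AND TRAINING TIME IN DIFFUSION MODELS: A SEPARATION WITHOUT BOTTLENECKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clean-data, noise, and velocity targets differ only by a rescaling and a multiple of the network input. The advantage of clean prediction is usually explained by limited rank or width, yet it persists when the rank bottleneck is removed. We prove that the target alone can change training time from a constant to an arbitrarily large power of the ambient dimension $D$. We study population gradient flow on all weights of a pre-norm residual network of width at least $D$, for data in a fixed low-dimensional subspace. On non-Gaussian data, direct ε- and v-prediction reach the Gaussian linear denoiser and stay there for time at least $D^{1/2-o(1)}$, although the network can approximate the optimal predictor. If the data match $k$ Gaussian moments, the delay is at least $D^{(k-1)/2-o(1)}$, provided that the activation is even, the MLP is sufficiently wide, or the residual branches start after a short warm-up. The last case covers every fixed depth. With a network, initialization, and learning-rate schedule covered by these lower bounds, x-prediction reaches any fixed accuracy in time independent of $D$. One learned scalar shortcut gives ε- and v-prediction the same guarantee. The separation carries over to generated samples.

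## 1 INTRODUCTION

A diffusion model (Ho et al., 2020) can be trained to output the clean signal x, the noise ε, or the velocity v. Each output determines the other two, but on high-dimensional data x-prediction can succeed where the others fail (Li & He, 2025). Our starting point, *Prediction Targets in Diffusion Models: Geometry, Capacity, and Shortcuts* (Anonymous, 2026), explains this through output rank. Noise and velocity have components in every ambient direction. A narrow output head cannot produce them, while a scalar shortcut $cx_t$ can.

That paper also finds that rank is not the whole explanation. Its ImageNet model has hidden width equal to the patch dimension, and the shortcut still lowers the FID of v-prediction from 96.53 to 7.83. On a Swiss roll in 32 dimensions, a network of width 256 learns more slowly without the shortcut. The mechanism is left open. How much can a prediction target cost when the network is able to represent it?

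One might expect a small cost, since the extra component is linear and is learned quickly. We show that no fixed polynomial in $D$ bounds it. Data consisting of $J$ points on a line can delay noise prediction until time $D^{J-1-o(1)}$, while clean prediction finishes in constant time (Corollary 1).

Learning the linear component is what causes the delay. To output ambient noise, the network must load it into the residual stream, whose norm grows to order $\sqrt D$. After normalization, the signal reaches the nonlinear layers with amplitude $D^{-1/2}$. These layers then act on the signal almost as low-degree polynomials, and the part of the score that remains to be learned can be orthogonal to all such polynomials. Clean prediction never loads the noise. A learned shortcut absorbs it before the embedding can.

**Related Work.** Anonymous (2026) proves output-rank floors, convergence for affine models, and local convergence of a one-gate x-predictor for two Gaussians. Jin & Wang (2026) compare targets for a linear layer. Kang et al. (2026) prove floors for input bottlenecks. Assuming that the input is affinely recoverable from the last hidden layer, they also determine how much width is needed beyond $D$, and width $2D$ always suffices. Our lower bounds hold at widths where all these floors vanish.

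The idea that noise in the residual stream obstructs representation learning is due to Liang et al. (2026); see also Luo et al. (2026). Liang et al. support it experimentally and leave the training dynamics open. They conjecture that gradient descent moves this burden to a separate path when one is available. We prove a form of both claims in a single-token model.

Delays governed by a first nonvanishing moment are familiar from information exponents (Ben Arous et al., 2021). Bardone et al. (2026) and Wang (2026) establish such delays for single-unit denoisers when the non-Gaussian direction is hidden from the covariance. Bardone et al. also show that a correlated covariance spike removes the delay. Here the covariance reveals the entire signal subspace, and the delay is created by the target.

We borrow moment-matched examples from Diakonikolas et al. (2017), the solution of the linear dynamics from Saxe et al. (2014), and the use of gradient inequalities to bound trajectory length from Łojasiewicz (1963). Our positive result follows the familiar pattern of learning an embedding and then fitting a head (Ba et al., 2022; Damian et al., 2022).

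**Contributions.**

- **A training-time barrier without a capacity barrier.** Direct prediction stays at the Gaussian denoiser for a time whose exponent grows with the number of matched moments, although all weights are trained (Theorems 1 and 2).
- **Dimension-free learning.** Clean prediction and the learned scalar shortcut learn every distribution in our class in time independent of $D$ (Theorem 3).
- **A separation in generation.** Throughout the delay, direct prediction generates asymptotically Gaussian samples (Corollary 2).

## 2 Setup and Training Dynamics

**Data and targets.** We fix a latent distribution and let the ambient dimension grow.

**Assumption 1** (Subspace data)**.** *The data are $x_0=Uz_0$, where $U\in\mathbb R^{D\times r}$ has orthonormal columns. The law of $z_0$ does not depend on $D$. It has mean zero, covariance $\Lambda\succ0$, and finite moments of all orders. Its moments up to degree $k\ge2$ agree with those of $\mathcal N(0,\Lambda)$.*

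The last condition always holds with $k=2$. Centered Swiss rolls and Gaussian mixtures in $\mathbb R^r$ are examples.

Fix a noise level with coefficients $a,b>0$, and write
$$x=ax_0+b\varepsilon=Uz+\xi,\qquad z=U^\top x,\qquad \Sigma=\mathbb E[xx^\top],$$
where $\varepsilon\sim\mathcal N(0,I_D)$. The ambient noise $\xi$ is independent of $z$. Every target has the form $y=\gamma x+\kappa x_0$, and we assume $\kappa\ne0$. The pair $(\gamma,\kappa)$ is $(0,1)$ for x-prediction, $(1/b,-a/b)$ for ε-prediction, and $(b'/b,\,a'-ab'/b)$ for the velocity $a'x_0+b'\varepsilon$.

**The Gaussian gap.** With $K=a\Lambda(a^2\Lambda+b^2I)^{-1}$, the optimal predictor is
$$f^\star(x)=Mx+\psi,\qquad M=\gamma I+\kappa UKU^\top,\qquad \psi=\kappa U\big(\mathbb E[z_0\mid z]-Kz\big).$$
Here $Mx$ is the best linear predictor. It would be optimal if the data were Gaussian. Define the excess risk and the Gaussian gap by
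$$\mathcal R=\mathbb E\|f_\theta(x)-f^\star(x)\|^2,\qquad \mathcal G=\mathbb E\|\psi\|^2 .$$
The gap is independent of $D$ and is positive whenever $z_0$ is non-Gaussian (Lemma A.1). Risks are comparable across targets: $\mathcal R/\kappa^2$ is the excess risk of the implied clean estimate $(f_\theta-\gamma x)/\kappa$, and $\mathcal G/\kappa^2$ is the same for all targets.

**Network.** We use a linear embedding, $L$ pre-norm residual MLP blocks, and a linear head:
$$h_0=Wx,\qquad h_\ell=h_{\ell-1}+A_\ell\phi_\ell,\qquad f_\theta(x)=Vh_L,$$
$$\phi_\ell=\frac1{\sqrt n}\,\sigma\big(\sqrt m\,B_\ell\,\mathsf N(h_{\ell-1})\big),\qquad \mathsf N(h)=\frac{(h,1)}{\sqrt{1+\|h\|^2}}.$$
The stream has width $m\ge D$ and the MLPs have width $n\ge m$. Thus $W,V^\top\in\mathbb R^{m\times D}$, $A_\ell\in\mathbb R^{m\times n}$, and $B_\ell\in\mathbb R^{n\times(m+1)}$. The map $\sqrt m\,\mathsf N$ is RMS normalization with one constant coordinate, which supplies the biases. The activation $\sigma$ is smooth and not a polynomial, and each of its derivatives of order at least one is bounded. GELU, SiLU, tanh, and cosine qualify. We drop the index $\ell$ when $L=1$.

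**Training.** Initially $A_\ell=0$, the entries of $B_\ell$ are independent $\mathcal N(0,1/m)$, and
$$W=w_0P,\qquad V=v_0P^\top,\qquad |v_0|\ne|w_0|,$$
where $P\in\mathbb R^{m\times D}$ is any fixed matrix with orthonormal columns. This includes a zero head and a zero embedding. The parameters follow gradient flow on $\mathcal L=\mathcal R/2$ in training time $s$. The matrices $V,W,B_\ell$ have learning rate 1. The matrix $A_\ell$ has a piecewise continuous rate $\eta_\ell(s)\in[0,H]$, where $H\ge1$ is a constant. Plain gradient flow is the case $\eta_\ell\equiv1$.

The loss is nonincreasing, and Cauchy–Schwarz gives
$$\|\theta(s')-\theta(s)\|^2\le H(s'-s)\big(\mathcal L(s)-\mathcal L(s')\big),\qquad s\le s'. \tag{1}$$
In particular, the flow exists for all time. Constants never depend on $D,m,n$. "With high probability" means with probability tending to one as $D\to\infty$. We set $s_1=\log^2D$.

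## 3 Direct Prediction: Approximation and Learning

Throughout this section, $\gamma\neq0$, $M$ is invertible, and $D\le m\le HD$. For ε-prediction, $M=b\Sigma^{-1}$ is always invertible. For v-prediction on the path $(a,b)=(1-t,t)$, it is invertible at all but at most $r$ noise levels.

### 3.1 Approximation

The network has enough capacity for these targets.

**Proposition 1** (No approximation floor)**.** *We have $\inf_\theta\mathcal R\to0$ as $D\to\infty$, even when $m=n=D$.*

The proof is in Appendix C.1. The barriers below therefore concern the training trajectory.

### 3.2 Joint Training from Initialization

**Theorem 1** (Direct prediction stays Gaussian)**.** *Under Assumption 1, let $L=1$ and suppose that $\eta(s)\ge1/H$ for $s\ge s_1$. Take either*

1. *$T_D=\min\{D^{k/2},\sqrt n\}$, for any activation; or*
2. *$T_D=D^{(k-1)/2}$, for an even activation.*

*There is a constant $C$ such that, with high probability,*
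$$\mathcal R(s)\ge\mathcal G-\frac{\log^CD}{\sqrt D}\qquad\text{for all }0\le s\le \frac{T_D}{\log^CD}, \tag{2}$$
$$\mathbb E\|f_{\theta(s)}(x)-Mx\|^2\le\frac{\log^CD}{\sqrt D}\qquad\text{for all }s_1\le s\le \frac{T_D}{\log^CD}. \tag{3}$$

Since $T_D\ge\sqrt D$, every non-Gaussian distribution satisfying Assumption 1 suffers a polynomial delay, for every admissible activation and MLP width. The exponent grows linearly in $k$ for wide MLPs, and at all MLP widths for even activations. One example is the even part of GELU, which differs from GELU by a linear function.

The main difficulty is the length of the time interval. The residual branch acquires nonzero weights while the linear map is being learned, and unlearning them moves every other layer. A Grönwall estimate loses control of this motion after logarithmic time. We instead bound the length of the trajectory. Its only dependence on the precision reached is logarithmic, so the bound survives for any of the polynomial times above. The proof is in Appendix B.1.

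### 3.3 Deep Networks

If the residual branches start slightly later than the linear path, the restrictions on activation and depth disappear.

**Theorem 2** (Any fixed depth)**.** *Under Assumption 1, fix any $L$ and any admissible activation. Suppose that every $\eta_\ell$ vanishes on $[0,s_1)$. Then, with high probability, (2) and (3) hold with $T_D=D^{(k-1)/2}$.*

The proof is in Appendix B.2.

## 4 Clean Prediction and Learned Shortcuts

Following Anonymous (2026), add a scalar shortcut and predict $f_\theta(x)+cx$. The risk $\mathcal R$ now refers to this sum. We consider three methods:

- x-prediction, with no shortcut;
- any target, with the fixed coefficient $c=\gamma$;
- any target, with $c$ initialized at zero and trained at rate 1.

The first is the case $\gamma=0$ of the second.

**Theorem 3** (Dimension-free learning)**.** *Under Assumption 1, let $L=1$ and $(v_0,w_0)=(1,0)$. For every $\delta>0$ there is a constant $H_\delta$ with the following property. Let $H\ge H_\delta$, let $s_0\ge1$ be arbitrary and possibly dependent on $D$, and set $\eta(s)=H\mathbf 1\{s\ge s_0\}$. Then each of the three methods satisfies, with high probability,*
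$$\mathcal R(s)\le\delta\qquad\text{for all }s\ge s_0+1 .$$
*Moreover, $\|W(s_0)(I-UU^\top)\|_{\rm op}=O(1/D)$.*

The proof is in Appendix C.2. The theorem extends to deeper networks by setting $\eta_\ell=0$ for $\ell\ge2$.

The last bound explains why one scalar suffices. The shortcut and the embedding compete to carry the ambient noise. The shortcut collects gradient from all $D-r$ ambient directions, while each embedding gain collects it from one. A conservation law, equation (11), then leaves each gain a share of order $1/D$.

The schedules in Theorem 3 include ones covered by the lower bounds. This gives a comparison in which only the target or the shortcut changes.

**Corollary 1** (No polynomial bounds the cost of the target)**.** *Let $r=1$, and let $z_0$ follow the Gauss–Hermite quadrature law with $J\ge2$ atoms. Fix $\delta>0$ and train as in Theorem 3, with $s_0=1$, an even activation, and $D\le m\le HD$. With high probability:*

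- *x-prediction, and ε-prediction with a learned shortcut, have $\mathcal R\le\delta$ from time $2$ onward;*
- *direct ε-prediction has $\mathcal R\ge\mathcal G-o(1)$ until time $D^{J-1}/\log^CD$.*

*For any admissible activation and any fixed depth, the same holds with $s_0=\log^2D$ and with time $2$ replaced by $1+\log^2D$.*

*Proof.* The quadrature law is non-Gaussian and matches Gaussian moments up to degree $k=2J-1$. Apply Theorems 1–3. □

A separation also holds at constant learning rates, with a weaker accuracy guarantee.

**Proposition 2** (Constant learning rates)**.** *Let $L=1$, $(v_0,w_0)=(1,0)$, and $\mathcal G>0$. There is $c_0>0$ such that, for every sufficiently small constant rate $\eta$, x-prediction and the fixed shortcut satisfy $\mathcal R(s)\le\mathcal G-c_0\eta^{3/4}$ for all $s\ge\eta^{-1/4}$, with high probability.*

By Theorem 1, direct prediction at the same rates makes no such improvement before time $T_D/\log^CD$. The proof is in Appendix C.3.

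## 5 From Training to Sampling

Fix noise levels $(a_i,b_i)$, $0\le i\le N$, with positive coefficients. Train one network at each level $i\ge1$, and let $\hat x_i$ be its implied clean estimate. Starting from $X_N\sim\mathcal N(0,b_N^2I)$, sample
$$X_{i-1}=a_{i-1}\hat x_i(X_i)+b_{i-1}\Big(\varrho_i\,\frac{X_i-a_i\hat x_i(X_i)}{b_i}+\sqrt{1-\varrho_i^2}\;\varepsilon_i\Big),$$
with fixed $\varrho_i\in[0,1)$ and independent standard Gaussian $\varepsilon_i$. This family (Song et al., 2021) includes DDPM. Write $\hat p$ for the law of $X_0$. Write $p^\star$ and $p^{\rm lin}$ for the output laws under the optimal and the best linear denoisers. The law $p^{\rm lin}$ is Gaussian.

**Corollary 2** (Separation in generation)**.**

1. *Suppose that each network is trained as in Theorem 1 or 2 and stopped in the interval of (3). Then $\mathrm{TV}(\hat p,p^{\rm lin})\to0$ in probability. For non-Gaussian data, the total variation distance from $\hat p$ to the law of $a_0x_0+b_0\varepsilon$ is therefore bounded away from zero, with high probability.*
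2. *For every $\delta>0$, training as in Theorem 3 with a sufficiently large constant $H$ gives $\mathrm{TV}(\hat p,p^\star)\le\delta$ at time $s_0+1$, with high probability.*

The failure in part 1 remains after projecting onto the signal subspace. This is where the Swiss-roll plots of Anonymous (2026) display it. The proof is in Appendix D.

## 6 Conclusion and Limitations

**Conclusion.** Prediction targets that are equivalent at the optimum, and that the network can approximate, can differ in training time by any power of the ambient dimension. Carrying the noise dilutes the signal that the nonlinear layers receive. Clean prediction avoids this, and gradient flow uses a scalar shortcut to avoid it too.

**Limitations.** We analyze population gradient flow with bounded learning rates and one network per noise level. Minibatch noise, adaptive optimizers, attention, and sharing across noise levels are not covered, and they may shorten the delay. The lower bounds use the normalization layer, and we prove no matching upper bound on the escape time. The positive results start from a zero embedding, and arbitrary accuracy uses a two-level schedule. Finally, the loss has curvature of order $D$ in the learned shortcut, which a discretization would have to accommodate.

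## A Features and Linear Dynamics

For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\sigma_{\min}$ is the $D$-th singular value. For functions of $x$, $\|\cdot\|_p$ is the $L^p$ norm and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product. Put $|X|_*=\|\mathbb E XX^\top\|_{\rm op}^{1/2}$. Cauchy–Schwarz, applied to each column, gives
$$\|\mathbb E[XY^\top]\|\le|X|_*\,\|Y\|_2. \tag{4}$$
Unit linear functionals of $x$ have bounded moments of each order. In particular, $|x|_*\le C$. We always take $D$ sufficiently large.

**Lemma A.1** (Orthogonality)**.** *If $p$ is a polynomial in $z$ of degree less than $k$, with square-integrable coefficients depending on $\xi$, then $\mathbb E[\psi p]=0$. If $z_0$ is non-Gaussian, then $\mathcal G>0$.*

*Proof.* Condition on $\xi$. The quantity $\mathbb E[(z_0-Kz)p(z)]$ depends only on the moments of $z_0$ up to degree $k$. It vanishes for Gaussian $z_0$, because $z_0-Kz$ is then centered and independent of $z$.

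If $\psi=0$, the score $(a\mathbb E[z_0\mid z]-z)/b^2$ of $z$ is linear, so $z$ is Gaussian. Dividing characteristic functions shows that $z_0$ is Gaussian. □

The next two lemmas concern $\phi=n^{-1/2}\sigma(\sqrt mB\,\mathsf N(h))$ with $h=Wx$. We assume that, for some $\beta\ge1$ and $w\ge0$,
$$\|W\|_{\rm op}\le\beta,\qquad \sqrt{m/n}\,\|B\|_{\rm op}\le\beta,\qquad W\text{ has at least }D/2\text{ singular values}\ge w. \tag{5}$$
In these lemmas, $\lesssim$ hides a factor $C\beta^C$. Put $q=1+\|h\|^2$ and $d=(1+w\sqrt D)^{-1}$.

**Lemma A.2** (Dilution)**.** *Pointwise, $\|\phi\|\lesssim1$ and $\|\partial_h\phi\|_{\rm op}\lesssim q^{-1/2}$. There is a function $q_0(\xi)$ such that $q\ge q_0$ for all $z$ and $\|q_0^{-1/2}\|_p\le C_pd$ for each fixed $p$. Moreover,*
$$|\mathsf N(h)|_*+\|\mathbb E[\psi\phi^\top]\|+\|\mathbb E[\phi x^\top]\|_{\rm op}\lesssim d .$$
*The Frobenius norm $\|\mathbb E[\phi x^\top]\|$ is $\lesssim1$, and it is $\lesssim d$ if $\sigma$ is even.*

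*Proof.* The pointwise bounds follow from $\|\mathsf N\|=1$ and $\|\partial_h\mathsf N\|_{\rm op}\le q^{-1/2}$.

Let $\Pi$ project onto the orthogonal complement of $\mathrm{range}(WU)$, and set $q_0=1+\|\Pi W\xi\|^2\le q$. The matrix $\Pi W$ vanishes on $\mathrm{range}(U)$ and has at least $D/2-r$ singular values $\ge w$. So $q_0$ stochastically dominates $1+b^2w^2\chi^2_{\lceil D/3\rceil}$, which gives the moment bound. Hölder's inequality then gives $|\mathsf N(h)|_*\lesssim d$.

Let $\phi^0(\xi)$ be the value of $\phi$ at $z=0$. Then $\|\phi-\phi^0\|\lesssim\|z\|q_0^{-1/2}$, so $\|\phi-\phi^0\|_2\lesssim d$. By (4), it suffices to prove the remaining bounds for $\phi^0$. We have $\mathbb E[\psi\phi^{0\top}]=0$. Gaussian integration by parts gives
$$\mathbb E[\phi^0x^\top]=\mathbb E[\phi^0\xi^\top]=b^2\,\mathbb E[\partial_h\phi(W\xi)]\,W(I-UU^\top),$$
whose operator norm is $\lesssim d$. Its Frobenius norm is $\lesssim1$ by (4).

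If $\sigma$ is even, replacing $\xi$ by $-\xi$ has the same effect on $\phi^0$ as negating the last coordinate of $\mathsf N$. Hence $\|\phi^0(\xi)-\phi^0(-\xi)\|\lesssim q_0^{-1/2}$. Apply (4) to $\mathbb E[\phi^0\xi^\top]=\frac12\mathbb E[(\phi^0(\xi)-\phi^0(-\xi))\xi^\top]$. □

Write $B_j$ for row $j$ of $B$, and $B_j'$ for its first $m$ entries. Define
$$Q_j=1+\|B_j\|+\sqrt m\,\|B_j'WU\|,\qquad Q(B,W)=\Big(\frac1n\sum_jQ_j^{2k}\Big)^{1/2k}.$$

**Lemma A.3** (High-order decoupling)**.** *If (5) holds with $w=1/\beta$ and $m\le HD$, then $\|\mathbb E[\psi\phi^\top]\|\lesssim Q^kD^{-k/2}$.*

*Proof.* Evaluate the network along $x(\tau)=\xi+\tau Uz$, for $0\le\tau\le1$. Say that a function $X$ of the input has *size* $\varsigma$ if
$$\sup_\tau\|\partial_\tau^iX\|_p\lesssim\varsigma D^{-i/2}\qquad\text{for }0\le i\le k\text{ and each fixed }p\ge2 .$$
Sizes multiply under products, by the Leibniz rule and Hölder's inequality. We use three facts:

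(a) The vector $(h,1)$ has size $\sqrt D$.

(b) The scalar $\sqrt m\,B_j\cdot(h,1)$ has size $Q_j\sqrt D$.

(c) For each fixed $p$, $\sup_\tau\|q^{-1/2}\|_p\lesssim D^{-1/2}$.

The expressions in (a) and (b) are affine in $\tau$. Their $L^p$ norms are $\lesssim\sqrt D$ and $\lesssim\sqrt m\|B_j\|$, and their derivatives are $(WUz,0)$ and $\sqrt mB_j'WUz$. This proves (a) and (b). Fact (c) follows from Lemma A.2.

The $l$-th derivative of $v\mapsto\|v\|^{-1}$ has norm at most $C_l\|v\|^{-l-1}$. By (a) and (c), a chain-rule term of $\partial_\tau^iq^{-1/2}$ containing this derivative has $L^p$ norm $\lesssim D^{-(l+1)/2}D^{(l-i)/2}$. Thus $q^{-1/2}$ has size $D^{-1/2}$.

By (b), preactivation $j$ has size $Q_j$. By the chain rule, its activation has size $Q_j^k$. By Minkowski's inequality, $\phi$ has size $Q^k$.

Finally, expand $\phi(x(1))$ around $\tau=0$ to order $k-1$. The Taylor polynomial has degree less than $k$ in $z$, so it is orthogonal to $\psi$ by Lemma A.1. The integral remainder has $L^2$ norm $\lesssim Q^kD^{-k/2}$. □

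Let $(\bar V,\bar W)$ be the flow with the residual branches switched off. It is the gradient flow of $\mathcal L_{\rm lin}=\frac12\|(VW-M)\Sigma^{1/2}\|^2$. In the next lemma, $M$ need not be invertible.

**Lemma A.4** (Linear flow)**.**

1. *The operator norms of $\bar V,\bar W$ are bounded, and $\|\bar V\bar W-M\|_{\rm op}\le Ce^{-s/C}$.*
2. *On $\mathrm{range}(U)^\perp$ we have $\bar W=\bar w(s)P$ for a scalar $\bar w$. If $\gamma\ne0$, then $\int_0^{s_1}(1+|\bar w|\sqrt D)^{-1}ds\le Cs_1/\sqrt D$.*
3. *Suppose that $(V,W)$ has the same initial value and has velocity $-\nabla\mathcal L_{\rm lin}+F$. Let $\Delta=\|(V,W)-(\bar V,\bar W)\|$. If $\Delta\le(1+s)^{-1}$ throughout $[0,s]$, then $\Delta(s)\le C\int_0^s\|F\|$.*

*Proof.* In a common eigenbasis of $\Sigma$ and $M$, the matrices $\bar VP$ and $P^\top\bar W$ stay diagonal. For eigenvalues $\lambda$ of $\Sigma$ and $\mu$ of $M$, the corresponding entries obey
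$$\dot v=-\lambda(vw-\mu)w,\qquad\dot w=-\lambda(vw-\mu)v .$$
Thus $v^2-w^2$ is a nonzero constant, and $\frac d{ds}(vw-\mu)=-\lambda(v^2+w^2)(vw-\mu)$. This proves part 1.

In the ambient directions, $p=vw$ moves monotonically toward $\gamma$, and $|p|\le C|\bar w|$. Times with $|p|\ge|\gamma|/2$ contribute at most $Cs_1/\sqrt D$ to the integral. At the other times $|\dot p|\ge1/C$, and changing variables to $p$ bounds their contribution by $C\log D/\sqrt D$. This proves part 2.

The Hessian of $\mathcal L_{\rm lin}$ is bounded below by $-C\|VW-M\|_{\rm op}$. Applying this along the segment between the two trajectories gives $\dot\Delta\le C(e^{-s/C}+\Delta)\Delta+\|F\|$. The coefficient of $\Delta$ has bounded integral, so Grönwall's inequality proves part 3. □

**Lemma A.5** (Initialization)**.** *With high probability, $\sqrt{m/n}\,\|B(0)\|_{\rm op}\le C$, and for all $\rho\ge0$, all $B$ with $\|B-B(0)\|\le\rho$, and all $W$ with $\|W-\bar W(s_1)\|\le\rho$,*
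$$Q(B,W)\le C(1+\rho)\big(1+\rho\sqrt m\,n^{-1/2k}\big).$$

*Proof.* The matrix $\sqrt mB(0)$ is standard Gaussian. For fixed $p\ge2$, Chevet's inequality and Gaussian concentration (Vershynin, 2018) bound its $\ell^2\to\ell^p$ norm by $C_p(n^{1/p}+\sqrt m)$ with high probability. We use $p=2$ and $p=2k$.

Since $\bar W(s_1)$ is deterministic, the variables $Q_j(B(0),\bar W(s_1))$ are independent with bounded moments. Chebyshev's inequality gives $Q(B(0),\bar W(s_1))\le C$ with high probability. Moving to $(B,W)$ increases $Q_j$ by at most
$$(1+\sqrt m\|W\|_{\rm op})\|B_j-B_j(0)\|+\sqrt m\,\|B_j'(0)(W-\bar W(s_1))U\|.$$
As vectors indexed by $j$, these two terms have $\ell^{2k}$ norms at most $C\sqrt m(1+\rho)\rho$ and $C\rho(n^{1/2k}+\sqrt m)$. Divide by $n^{1/2k}$. □

## B Proofs for Direct Prediction

We work on the event of Lemma A.5. In this appendix, $\lesssim$ hides a constant times a power of $\log D$.

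### B.1 Proof of Theorem 1

Set $\omega=1$ in case 1 and $\omega=D^{-1/2}$ in case 2. Write
$$R=VW-M,\qquad G=VA\phi,\qquad g=f_\theta-Mx=Rx+G,\qquad e=g-\psi .$$
By Lemma A.1, $\psi$ is orthogonal to linear functions. Hence
$$S:=\mathbb E[ex^\top]=\mathbb E[gx^\top]=R\Sigma+\mathbb E[Gx^\top],\qquad \mathcal R=\mathcal G+\|g\|_2^2-2\langle\psi,G\rangle. \tag{6}$$
The gradients are
$$\begin{aligned}
\nabla_V\mathcal L&=SW^\top+\mathbb E[e\phi^\top]A^\top,&
\nabla_W\mathcal L&=V^\top S+\mathbb E[(\partial_h\phi)^\top A^\top V^\top e\,x^\top],\\
\nabla_A\mathcal L&=V^\top\mathbb E[e\phi^\top],&
\nabla_B\mathcal L&=\sqrt{m/n}\;\mathbb E[(\sigma'\odot A^\top V^\top e)\,\mathsf N^\top],
\end{aligned}$$
where $\sigma'$ is evaluated at the preactivations.

**Step 1: The linear map is learned by time $s_1$.** Stop the flow at $s_1$, or earlier if $\Delta=D^{-1/4}$ or $\|B-B(0)\|=1$. Until then, the norm bounds in (5) hold with constant $\beta$.

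If $|\bar w|\ge D^{-1/2}$, then $W-\bar W$ has at most $4\sqrt D$ singular values above $|\bar w|/2$. By Weyl's inequality, (5) holds with $w=|\bar w|/2$. Otherwise take $w=0$. In both cases Lemma A.2 applies, up to a constant, with $d(s)=(1+|\bar w(s)|\sqrt D)^{-1}$. By Lemma A.4, $\int_0^{s_1}d\lesssim D^{-1/2}$.

With $\Phi=\mathbb E[\phi\phi^\top]$, we have
$$\dot A=Y-\eta V^\top VA\Phi,\qquad Y=-\eta V^\top\big(R\,\mathbb E[x\phi^\top]-\mathbb E[\psi\phi^\top]\big).$$
Lemma A.2 gives $\|Y\|_{\rm op}\lesssim d$ and $\|Y\|\lesssim1$. For even $\sigma$, it gives $\|Y\|\lesssim d$. The map $A\mapsto V^\top VA\Phi$ is positive semidefinite, so $\|A\|\le\int\|Y\|\lesssim\omega$.

We also need an operator-norm bound. Put $A^{(1)}=\int_0^sY$ and $A^{(2)}=A-A^{(1)}$. Then $\|A^{(1)}\|_{\rm op}\lesssim D^{-1/2}$. The same positivity gives
$$\frac d{ds}\|A^{(2)}\|\le H\|V^\top VA^{(1)}\Phi\|\le C\|A^{(1)}\|_{\rm op}\operatorname{tr}\Phi\lesssim D^{-1/2}.$$
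Thus $\|A\|_{\rm op}\lesssim D^{-1/2}$, and $\|A\phi\|+\|G\|\lesssim D^{-1/2}$ pointwise. It follows that $|e|_*\lesssim1$, $\|e\|_4\lesssim\sqrt D$, and $\|A^\top V^\top e\|_4\lesssim1$. By (4) and Lemma A.2,
$$\|\mathbb E[Gx^\top]\|+\|\mathbb E[e(A\phi)^\top]\|\lesssim D^{-1/2},\qquad
\|\mathbb E[(\partial_h\phi)^\top A^\top V^\top e\,x^\top]\|+\|\nabla_B\mathcal L\|\lesssim d .$$
These terms bound both $\dot B$ and the forcing $F$ in Lemma A.4. Therefore $\Delta+\|B-B(0)\|\lesssim D^{-1/2}$, and the flow is not stopped early. Since $\|\bar V\bar W-M\|\le C\sqrt De^{-s_1/C}$ at time $s_1$, we obtain
$$\Delta+\|B-B(0)\|+\|R\|+\|g\|_2\lesssim D^{-1/2},\qquad\|A\|\lesssim\omega\qquad\text{at }s=s_1. \tag{7}$$

**Step 2: A region in which the nonlinear signal is weak.** Choose $\alpha=\omega\log^{C_1}D$, with $C_1\ge0$, that bounds both left-hand sides in (7). Put $\rho=\alpha\log^2D$. For $s\ge s_1$, consider the conditions
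$$\|A\|\le2\alpha,\qquad\int_{s_1}^s\|\nabla\mathcal L\|\le\rho,\qquad\|R\|_{\rm op}\le\tfrac12\sigma_{\min}(M). \tag{8}$$
They hold strictly at $s_1$. While they hold, the parameters move by at most $H\rho\lesssim\omega$. Also $\sigma_{\min}(VW)\ge\sigma_{\min}(M)/2$, which is a positive constant. Consequently
$$\|V\|_{\rm op},\quad\|W\|_{\rm op},\quad\sqrt{m/n}\,\|B\|_{\rm op},\quad\sigma_{\min}(V)^{-1},\quad\sigma_{\min}(W)^{-1}$$
are all $\lesssim1$. In case 2 they are bounded by constants, because $\rho\to0$.

Lemma A.5 gives $Q\lesssim1+\sqrt m\,n^{-1/2k}$ in case 1, and $Q\lesssim1$ in case 2. Lemmas A.2 and A.3 then give, for a suitable $C_2\ge0$,
$$\|\mathbb E[Gx^\top]\|\lesssim D^{-1/2}\|A\|,\qquad|\langle\psi,G\rangle|\le\vartheta\|A\|,\qquad \vartheta:=\frac{\omega\log^{C_2}D}{T_D}. \tag{9}$$
Set $\chi=2\alpha\vartheta$ and $T=\alpha/(16H\vartheta)$. Then $T\ge T_D/\log^CD$. We show that no condition in (8) can reach equality before $s_1+T$. All estimates below hold up to the first such time.

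Define the nonincreasing quantity $Z=\mathcal L-\mathcal G/2+2\chi$. By (6) and (9),
$$\tfrac12\|g\|_2^2+\chi\le Z\le\tfrac12\|g\|_2^2+3\chi,\qquad\text{so}\qquad\|g(s)\|_2^2\le\|g(s_1)\|_2^2+4\chi. \tag{10}$$
In both cases $\chi\lesssim D^{-1/2}$. Hence $\|g\|_2\lesssim D^{-1/4}$, and (6) and (9) give $\|R\|\lesssim D^{-1/4}$. So the third condition in (8) stays strict. In case 2 we have $\chi\lesssim D^{-3/2}=o(\alpha^2)$, and the same argument gives $\|R\|\le C\alpha$.

**Step 3: The trajectory is short.** The formulas for $\nabla_V\mathcal L$ and $\nabla_A\mathcal L$ give
$$\|S\|\le\frac1{\sigma_{\min}(W)}\Big(\|\nabla_V\mathcal L\|+\frac{\|A\|\,\|\nabla_A\mathcal L\|}{\sigma_{\min}(V)}\Big)\le\beta_1\|\nabla\mathcal L\|,$$
where $\beta_1\lesssim1$, and $\beta_1\le C$ in case 2. In both cases $\beta_1\|R\|\le C\alpha$. In case 1 this holds because the left side tends to zero and $\alpha\ge1$.

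Since $G$ is linear in $A$, we have $\langle e,G\rangle=\langle\nabla_A\mathcal L,A\rangle$. Therefore
$$\|g\|_2^2=\langle\nabla_A\mathcal L,A\rangle+\langle\psi,G\rangle+\langle S,R\rangle\le C\alpha\|\nabla\mathcal L\|+\chi .$$
Together with (10), this gives $Z\le C\alpha\|\nabla\mathcal L\|$ whenever $Z\ge8\chi$. Also $-\dot Z\ge\|\nabla\mathcal L\|^2/H$, because $\eta\ge1/H$. So, while $Z\ge8\chi$,
$$\|\nabla\mathcal L\|\le-CH\alpha\,\frac d{ds}\log Z .$$
Since $Z(s_1)\le1$ and $\chi\ge D^{-k}$, these times contribute at most $C\alpha\log D$ to $\int\|\nabla\mathcal L\|$.

Once $Z<8\chi$, the loss can fall by at most $8\chi$ more. By Cauchy–Schwarz, the remaining contribution is at most $\sqrt{8H\chi T}=\alpha$. The total is less than $\rho$, so the second condition in (8) stays strict.

**Step 4: The residual branch does not grow.** Let $G_{\rm lin}=\mathbb E[Gx^\top]\Sigma^{-1}x$ be the projection of $G$ onto linear functions. Since $g-G$ is linear,
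$$\langle g,G\rangle=\|G-G_{\rm lin}\|_2^2+\langle S,\mathbb E[Gx^\top]\Sigma^{-1}\rangle .$$
The first term is nonnegative. Hence
$$\frac12\frac d{ds}\|A\|^2=-\eta\langle g,G\rangle+\eta\langle\psi,G\rangle\le CH\|S\|\,\|\mathbb E[Gx^\top]\|+H\vartheta\|A\| .$$
By (9) and the bound on $\|S\|$,
$$\|A(s)\|\le\alpha+D^{-1/2}(\log^CD)\,\rho+H\vartheta T\le\big(1+o(1)+\tfrac1{16}\big)\alpha<2\alpha .$$

Thus (8) holds up to $s_1+T$. Equation (10) gives (3), and (6) gives $\mathcal R\ge\mathcal G-2\chi$ on this interval. Monotonicity of the loss extends the latter bound to earlier times, which proves (2). □

### B.2 Proof of Theorem 2

At time $s_1$ we have $A_\ell=0$, $B_\ell=B_\ell(0)$, and $(V,W)=(\bar V,\bar W)$. Hence $\mathcal R(s_1)\le\mathcal G+CDe^{-s_1/C}$. Consider the ball of radius $D^{-1/2}$ around $\theta(s_1)$. In this ball, (5) holds with constant $\beta$ and $w=1/\beta$, and Lemma A.5 gives $Q(B_\ell,W)\le C$ for every $\ell$.

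We claim that every $\phi_\ell$ has size 1, in the sense of Lemma A.3. That lemma's proof gives the claim for $\phi_1$. Suppose it holds for $\phi_1,\dots,\phi_\ell$. Then $h_\ell-h_0$ has size 1, so facts (a) and (b) hold for $h_\ell$ and the rows of $B_{\ell+1}$. Pointwise, $\|h_\ell-h_0\|\le CD^{-1/2}\le1$. Thus $1+\|h_\ell\|^2\ge q_0/3$, which gives (c). The same proof now gives the claim for $\phi_{\ell+1}$.

Taylor expansion, as in Lemma A.3, yields $\|\mathbb E[\psi\phi_\ell^\top]\|\le CD^{-k/2}$. Since $f_\theta=VWx+\sum_\ell VA_\ell\phi_\ell$, throughout the ball we have
$$\mathcal R\ge\mathcal G+\|f_\theta-Mx\|_2^2-CD^{-(k+1)/2}.$$
So the loss falls by at most $CD^{-(k+1)/2}$ while the flow stays in the ball. By (1), leaving the ball takes time at least $D^{(k-1)/2}/C$. Until then, the display and $\mathcal R(s)\le\mathcal R(s_1)$ give (2) and (3). Monotonicity extends (2) to $s\le s_1$. □

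## C Proofs for Approximation and Shortcuts

Constants in this appendix do not depend on the learning rate of $A$. By Lemma A.5 and $n\ge m$, the features $\phi$ are bounded and are Lipschitz in $h$ and in $B$, with constant bounds, whenever $\|B-B(0)\|\le1$.

### C.1 Approximation on a Clean Stream

For invertible $\Omega\in\mathbb R^{r\times r}$, put $W_\Omega=PU\Omega U^\top$. Let $\phi_\Omega$ denote the features at $(W_\Omega,B(0))$.

**Lemma C.1.** *Fix a square-integrable vector-valued function $F(z)$, a compact set of invertible matrices, and $\delta>0$. There is $C_\delta$ such that, with high probability, every $\Omega$ in the set admits a matrix $A^\circ$ with $\|A^\circ\|\le C_\delta$ and $\|A^\circ\phi_\Omega-F\|_2\le\delta$.*

*Proof.* The preactivations are $g_j\cdot\mathsf N(\Omega z)$, with independent $g_j\sim\mathcal N(0,I_{r+1})$. For unit vectors $u,v$ and the Hermite polynomial $\mathrm{He}_l$,
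$$\mathbb E_g[\mathrm{He}_l(g\cdot u)\,\sigma(g\cdot v)]=\hat\sigma_l\,(u\cdot v)^l,$$
where $\hat\sigma_l$ is the corresponding Hermite coefficient. Since $\sigma$ is not a polynomial, $\hat\sigma_l\neq0$ for infinitely many $l$ of one parity. On the sphere, the corresponding functions span all polynomials of that parity.

These polynomials are dense in $L^2$ of any finite measure on the open upper hemisphere. Indeed, a compactly supported continuous function there extends to the sphere with the required parity, and the Stone–Weierstrass theorem applies. The map $z\mapsto\mathsf N(\Omega z)$ is a homeomorphism onto this hemisphere. Hence, for some vector-valued polynomial $\pi$, the function $\mathbb E_g[\pi(g)\sigma(g\cdot\mathsf N(\Omega z))]$ is within $\delta/3$ of $F$.

Give $A^\circ$ the columns $\pi(g_j)/\sqrt n$. The expected squared sampling error is $O(1/n)$, and $\|A^\circ\|^2\to\mathbb E\|\pi(g)\|^2$ in probability. By the Lipschitz bound, the same $A^\circ$ works in a neighborhood of $\Omega$ that is independent of $D$. Finitely many such neighborhoods cover the compact set. □

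*Proof of Proposition 1.* Use only the first block. Choose $A^\circ$ for $\Omega=I$ and $F=U^\top\psi$. For $\varsigma>0$, set
$$W=P\big(UU^\top+\varsigma(I-UU^\top)\big),\qquad V=MW^\dagger,\qquad A=V^\dagger UA^\circ .$$
Then $f_\theta=Mx+UA^\circ\phi$. As $\varsigma\to0$ we have $\phi\to\phi_I$ in $L^2$, so $\inf_\theta\mathcal R\le\delta^2$. □

### C.2 Proof of Theorem 3

**Step 1: The shortcut absorbs the ambient noise.** Before $s_0$ we have $A=0$ and $B=B(0)$, and the dynamics are diagonal as in Lemma A.4. Choose coordinates in which $\Lambda$ is diagonal. Let $\lambda_i$ and $\mu_i$ be the eigenvalues of $\Sigma$ and $M-\gamma I$. Then $\mu_i\ne0$ for $i\le r$. The $D-r$ ambient directions, indexed by $\perp$, have $\lambda_\perp=b^2$ and $\mu_\perp=0$.

Since $v_i^2-w_i^2=1$, write $v_i=\cosh\tau_i$ and $w_i=\sinh\tau_i$. With $u=c-\gamma$,
$$\dot\tau_i=-\lambda_i\zeta_i,\qquad\zeta_i=\tfrac12\sinh2\tau_i+u-\mu_i,\qquad\tau_i(0)=0 .$$

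For the fixed shortcut, $u=0$. Call the solution $\tau^0$. Then $\tau^0_\perp=0$, and each $\tau_i^0$ with $i\le r$ moves monotonically and exponentially fast to a nonzero limit. So the matrices $\Omega(s)=\mathrm{diag}(\sinh\tau_i^0(s))_{i\le r}$, for $1\le s\le\infty$, form a compact set of invertible matrices.

For the learned shortcut, $\dot u=-\sum_{i=1}^D\lambda_i\zeta_i$. This gives the conservation law
$$c=\sum_{i\le r}\tau_i+(D-r)\tau_\perp. \tag{11}$$
Since $(D-r)b^2\zeta_\perp^2\le\mathcal R(0)=O(D)$, the quantity $\zeta_\perp$ is bounded. While $|\tau_\perp|\le1$, it follows that $u$ is bounded. The differential equations then bound $\tau_i$ for $i\le r$, and (11) gives $|\tau_\perp|\le C/D$. By continuity, these bounds hold throughout $[0,s_0]$. Next,
$$\dot\zeta_\perp=-b^2(D-r+\cosh2\tau_\perp)\zeta_\perp-\sum_{i\le r}\lambda_i\zeta_i,$$
so $|\zeta_\perp|+|u|\le Ce^{-b^2Ds/2}+C/D$. The equation for $\tau_i$ contracts at rate at least $\lambda_i$. Hence $|\tau_i-\tau_i^0|\le C/D$, uniformly in time.

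For all three methods, with $\Omega=\Omega(s_0)$, we therefore have at time $s_0$
$$\|W-W_\Omega\|\le CD^{-1/2},\qquad|u|\le C/D,\qquad\mathcal L\le C .$$
The singular values of $V$ lie in $[1,C]$, and $VW_\Omega=UEU^\top$ for a bounded $r\times r$ matrix $E$. The ambient gain is $|\sinh\tau_\perp|=O(1/D)$, which is the last claim of the theorem.

**Step 2: The branch fits the nonlinear part.** Apply Lemma C.1 to $F=(\mathbb E[z_0\mid z],z)$ and take a linear combination. This gives $A^\circ$ with $\|A^\circ\|\le C_\delta$ and
$$\|Ez+A^\circ\phi_\Omega-\kappa\mathbb E[z_0\mid z]\|_2\le\sqrt\delta/4 .$$
Put $A^\star=V(s_0)^\dagger UA^\circ$, so that $\|A^\star\|\le C_\delta$.

The parameters $V,W,B$ have unit learning rate. During $[s_0,s_0+\nu]$ they therefore move by at most $\sqrt{\nu\mathcal L(s_0)}\le C\sqrt\nu$, whatever the value of $H$. For a small enough constant $\nu=\nu(\delta)\le1$, the Lipschitz bounds give
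$$\mathcal R\big(V(s),W(s),B(s),A^\star,c=\gamma\big)\le\Big(\frac{\sqrt\delta}4+C(1+C_\delta)(\sqrt\nu+D^{-1/2})\Big)^2\le\frac\delta2$$
throughout this interval.

The loss is jointly convex in $(A,c)$. Hence $\Psi=\|A-A^\star\|^2/H+u^2$ satisfies $\dot\Psi\le-(\mathcal R-\delta/2)$ on the interval. Integrating and using monotonicity,
$$\mathcal R(s_0+\nu)\le\frac\delta2+\frac{C_\delta^2/H+C/D^2}{\nu}.$$
This is at most $\delta$ when $H\ge4C_\delta^2/(\nu\delta)$ and $D$ is large. The risk cannot increase afterward. □

### C.3 Proof of Proposition 2

Subtracting the fixed shortcut reduces the claim to $\gamma=0$. We use the notation of Appendix B.1 and put $s_\eta=\eta^{-1/4}$. Here $\|e\|_2^2\le\mathcal R(0)\le C$.

On $[0,s_\eta]$, as long as $\Delta\le(1+s_\eta)^{-1}$ and $\|B-B(0)\|\le1$, the gradient formulas give $\|A\|\le C\eta s_\eta$ and $\|F\|+\|\dot B\|\le C\|A\|$. Lemma A.4 yields $\Delta+\|B-B(0)\|\le C\eta^{1/2}$. For small $\eta$, both conditions therefore hold throughout.

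Only $r$ coordinates of the linear flow move, so it converges exponentially in Frobenius norm. Put $\Gamma=\bar V(\infty)^\top\mathbb E[\psi\phi_{\Omega(\infty)}^\top]$, which has bounded norm. Then
$$\|g\|_2+\|V^\top\mathbb E[\psi\phi^\top]-\Gamma\|\le C(e^{-s/C}+\eta^{1/2}).$$
Integrating $\dot A=\eta V^\top\mathbb E[(\psi-g)\phi^\top]$ gives $A(s_\eta)=\eta^{3/4}\Gamma+O(\eta)$. By (6),
$$\mathcal R(s_\eta)=\mathcal G-2\eta^{3/4}\|\Gamma\|^2+O(\eta).$$

Lemma C.1 provides a bounded $A^\circ$ with $\|UA^\circ\phi_{\Omega(\infty)}-\psi\|_2\le\sqrt{\mathcal G}/2$. Then $\langle\Gamma,\bar V(\infty)^\dagger UA^\circ\rangle\ge\mathcal G/2$, so $\|\Gamma\|$ is bounded below by a positive constant. This proves the claim at $s_\eta$, and monotonicity extends it to later times. □

## D Proof of the Sampling Separation

*Proof of Corollary 2.* As a reference, take the sampler with the best linear denoisers in part 1, and with the optimal denoisers in part 2. Its denoisers $x_i^{\rm ref}$ depend only on $z$ and take values in $\mathrm{range}(U)$.

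By induction, its state at level $i$ has ambient component $\mathcal N(0,b_i^2(I-UU^\top))$. This component is independent of the signal component, which has a density that does not depend on $D$. The training input at level $i$ has the same ambient law and a strictly positive signal density. So the reference state has a density $\pi_i(z)$ relative to the training input, and $\pi_i$ does not depend on $D$.

The learned and reference transitions are Gaussians with the same covariance. Their total variation distance is at most $\min\{1,C\|\hat x_i-x_i^{\rm ref}\|\}$. Replacing the transitions one at a time gives, for every $t>0$,
$$\mathrm{TV}(\hat p,p^{\rm ref})\le\sum_{i=1}^N\Big(Ct\,\|\hat x_i-x_i^{\rm ref}\|_2+\mathbb E[\pi_i\mathbf 1\{\pi_i>t\}]\Big),$$
where norms and expectations refer to the training inputs.

The second terms tend to zero as $t\to\infty$, uniformly in $D$. For fixed $t$, the first terms tend to zero by (3) in part 1. In part 2, Theorem 3 makes them as small as we wish.

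Finally, if $z_0$ is non-Gaussian, so is $a_0z_0+b_0U^\top\varepsilon$. Gaussian laws on $\mathbb R^r$, including degenerate ones, form a weakly closed set. This fixed law therefore has positive total variation distance from that set. Projecting by $U^\top$ proves the last claim of part 1. □
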